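# Hölder exponents of convex semi-infinite polynomial systems and the worst-case convergence of an SDP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible systems of convex polynomial inequalities in $m$ variables, indexed by a compact semialgebraic set $\mathbf Y$ of dimension $\ell$. If the data have degree at most $e$ in the variables and $d$ in the index, we prove a Hölder error bound on bounded sets with exponent $(C_{\mathbf Y}ed^\ell)^{-m}$. No constraint qualification is needed. For $\ell\ge2$ and $d\ge4m+2$, this exponent is optimal up to a factor depending only on $\mathbf Y$ and $m$, even for linear systems. We deduce convergence rates for the semidefinite programming (SDP) method of Guo and Zhang, both for its approximate minimizers and in the absence of the Slater condition. On cubes of dimension at least two with Lebesgue measure, examples with linear objectives show that the exponents in these rates have the correct order in $d$ and $e$. An example on the circle shows that the approximate minimizers need not converge when the solution is not unique.

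*Keywords:* convex semi-infinite systems; error bounds; semidefinite relaxations; sos-convex polynomials; convergence rates.

## 1. Introduction

We consider fractional semi-infinite polynomial programs

$$
r^\star:=\min_{x\in\mathbb R^m}\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad \varphi_1(x),\dots,\varphi_s(x)\le0,\quad p(x,y)\le0\ \ \forall y\in\mathbf Y\subset\mathbb R^n, \tag{FSIPP}
$$

with real polynomial data and $\mathbf Y\neq\emptyset$. The feasible set is $\mathbf K$, and the solution set $\mathbf S$ is assumed nonempty. The integers $e,d\ge1$ bound the degrees of the data in $x$ and in $y$. A polynomial is *sos-convex* if its Hessian equals $H^TH$ for a polynomial matrix $H$. Guo and Zhang [8] use the following hypotheses.

**A1:** $\mathbf Y\subseteq[-1,1]^n$ is closed, and the $\varphi_j$ and $p(\cdot,y)$, $y\in\mathbf Y$, are sos-convex.

**A2:** $f$ and $-g$ are sos-convex, $g>0$ on $\mathbf K$, and either $f\ge0$ on $\mathbf K$ or $g$ is affine.

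**A3** (Slater condition)**:** some point satisfies all constraints strictly.

From Lasserre's measure-based approximation of nonnegative polynomials [13], they build SDP relaxations of order $k=1,2,\dots$. These give lower bounds $r_k\le r^\star$, approximate minimizers $u_k$, and outer approximations $\Lambda_k$ of the part of $\mathbf K$ in a fixed ball. Under **A1–3**, every cluster point of $(u_k)$ is optimal [8, Theorem 3.1]. Under Slater-type conditions, $r_k$ and $\Lambda_k$ inherit the rate of Lasserre's bounds [8, Section 4], which is $O(k^{-2})$ on a cube [5, 16]. No rate is given for $u_k$, and none without strict feasibility. We examine how far the results can be extended in these two directions.

Both questions lead to error bounds. Put

$$
\Phi(x):=\max_{y\in\mathbf Y}p(x,y),\qquad \Psi:=\max\{\Phi,\varphi_1,\dots,\varphi_s\}.
$$

The constraints have an *error bound of order $L$* if, on every bounded set and for some constant $C$,

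$$
\operatorname{dist}(x,\mathbf K)\le C\,\Psi(x)_+^{1/L}.
$$

For finitely many convex polynomials, explicit orders were found by Borwein, Li and Yao [3], and the optimal order $e^m$ was obtained recently in [6]. Sturm [17] treated linear matrix inequalities. For convex semi-infinite programs, Kruger, López, Yang and Zhu [11] give criteria for Hölder behavior. The closest work on explicit orders is by Li, Mordukhovich, Nghia and Pham [14], who do not assume convexity. Their order has the form $(d+e)^{O(m(n+\sigma))}$, where $\sigma$ is the number of polynomials describing $\mathbf Y$. We know of no earlier convex example showing that the product $mn$ must occur.

For compact semialgebraic $\mathbf Y$ of dimension $\ell$, we prove an error bound of order $\Delta^m$, where one can take $\Delta\le C_{\mathbf Y}ed^\ell$ (Theorem 3.1). For a polytope and $d\ge2$, one can take

$$
\Delta=e(n+1)(d-1)^n,
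$$

whatever the number of facets. For $\ell\ge2$ and $d\ge4m+2$, examples show that the worst order is $(ed^\ell)^m$, up to factors depending only on $\mathbf Y$ and $m$ (Corollary 5.1).

A poor error bound does not by itself make a relaxation slow, so we also analyze the relaxations on these examples. For $\mathbf Y=[0,1]^n$ with Lebesgue measure and $d\ge2$, Theorems 4.1 and 5.2 give the following.

| Hypotheses | Error | Every instance | Some instance |
|---|---|---|---|
| **A1–2** | $r^\star-r_k$, $\operatorname{dist}(u_k,\mathbf S)$, Hausdorff error of $\Lambda_k$ | $O(k^{-2/\Delta^m})$ | $\asymp k^{-2/\Gamma^m}$ |
| **A1–3**, $f,g$ affine, $m\ge2$ | $\operatorname{dist}(u_k,\mathbf S)$ | $O(k^{-2/\Delta^{m-1}})$ | $\asymp k^{-2/\Gamma^{m-1}}$ |

Here $\Gamma\ge\Delta/(8^n(n+1)m)$. The last column requires $n\ge2$, $d\ge4m+2$, and $e=1$ or $e$ even. Its instances have a unique solution, and its estimates hold for every choice of optimal solutions of the relaxations. In the second instance, the values still converge at the rate $k^{-2}$.

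The upper bound combines the algebraic boundary of the cone of nonnegative polynomials, studied by Nie [15], with an induction modeled on facial reduction [17]. The examples combine a polynomial of the type used by Kollár [10] with the familiar chain of power inequalities (see [3]).

Section 2 recalls the relaxations. Section 3 proves the error bound, and Section 4 derives the rates. Section 5 contains the examples. Two auxiliary results are proved in the appendix.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $a\asymp b$ if $a/b$ stays between two positive constants. Constants $c,C>0$ may change from line to line. They may depend on the data and on a given bounded set, but not on $k$. The space $\mathbb R[y]_d$ of polynomials of degree at most $d$ carries a fixed norm. Standard facts about semialgebraic sets can be found in [2].

Fix a finite Borel measure $\nu$ with support $\mathbf Y$, and let

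$$
\mathcal P^k:=\Big\{\psi\in\mathbb R[y]:\int\psi q^2\,d\nu\ge0\ \text{ for all }q\in\mathbb R[y]_k\Big\}.
$$

These cones decrease to the cone of polynomials nonnegative on $\mathbf Y$ [13, Theorem 3.2]. By compactness,

$$
\varepsilon_k:=\max\Big\{-\min_{\mathbf Y}\psi:\ \psi\in\mathcal P^k\cap\mathbb R[y]_d,\ \|\psi\|\le1\Big\}\longrightarrow0.
$$

As in [8], fix $\mathfrak R,g^\star>0$ such that $\|u^\star\|\le\mathfrak R$ and $g(u^\star)\ge g^\star$ for some $u^\star\in\mathbf S$. Let $\mathbf B_{\mathfrak R}$ be the closed ball of radius $\mathfrak R$ about $0$. Let $2\mathbf d$ be the least positive even bound on the degrees in $x$. Call a linear functional $\mathscr L$ on $\mathbb R[x]_{2\mathbf d}$ *$k$-admissible* if

$$
\mathscr L(\sigma)\ge0,\quad \mathscr L\big((\mathfrak R^2-\|x\|^2)\sigma\big)\ge0,\quad \mathscr L(\varphi_j)\le0,\quad -\mathscr L(p(x,y))\in\mathcal P^k.
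$$

Here and below, $\sigma$ ranges over the sums of squares for which the expression is defined. With $\mathscr L(x)=(\mathscr L(x_1),\dots,\mathscr L(x_m))$, set

$$
\Lambda_k:=\{\mathscr L(x):\mathscr L\text{ is $k$-admissible},\ \mathscr L(1)=1\},
$$

$$
r_k:=\inf\{\mathscr L(f):\mathscr L\text{ is $k$-admissible},\ \mathscr L(g)=1,\ \mathscr L((g-g^\star)\sigma)\ge0\}. \tag{$\mathrm D_k$}
$$

An *extracted point* is $u_k=\mathscr L(x)/\mathscr L(1)$, where $\mathscr L$ is any minimizer of $(\mathrm D_k)$. We put $F:=f-r^\star g$. Under **A2**, this polynomial is sos-convex and nonnegative on $\mathbf K$, and its zero set in $\mathbf K$ is $\mathbf S$.

**Proposition 2.1** (cf. [8]). *Assume **A1–2**.*

1. *$\Lambda_k=\{x\in\mathbf B_{\mathfrak R}:\varphi_j(x)\le0\ \forall j,\ -p(x,\cdot)\in\mathcal P^k\}$. In particular, $\Psi\le C\varepsilon_k$ on $\Lambda_k$.*
2. *Extracted points exist, lie in $\Lambda_k$, and satisfy $0\le g^\star(r^\star-r_k)\le-F(u_k)$.*
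3. *If $g=1$ and $f$ is linear, the extracted points are exactly the minimizers of $f$ on $\Lambda_k$.*

*Proof.* If $\mathscr L(1)=1$ and $\mathscr L$ is nonnegative on squares, then $h(\mathscr L(x))\le\mathscr L(h)$ for every sos-convex $h$ [12, Theorem 2.6]. This gives the inclusion $\subseteq$ in (1). Point evaluations give the reverse inclusion and (3).

By [8, Proposition 3.3, Theorem 3.1(i), Remark 3.2], and without **A3**, the problem $(\mathrm D_k)$ has a minimizer and $r_k\le r^\star$. Moreover, every feasible $\mathscr L$ satisfies $0<\mathscr L(1)\le1/g^\star$. Now (2) follows from $\mathscr L(1)F(u_k)\le\mathscr L(F)=r_k-r^\star$. ∎

Let $\xi_k$ be the least zero of the Legendre polynomial of degree $k+1$ on $[0,1]$. It is classical [18, §6.3 and Theorem 8.21.6] that, for a constant $c_*>0$,

$$
\xi_k=c_*k^{-2}+O(k^{-3}). \tag{2.1}
$$

The following consequences of Gauss quadrature and Legendre estimates are proved in the appendix. Part (1) is a uniform version of the rate in [5, 16].

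**Lemma 2.1.** *Let $\mathbf Y=[0,1]^n$ and let $\nu$ be Lebesgue measure.*

1. *$\varepsilon_k=O(k^{-2})$.*
2. *$y_n-\xi_k\in\mathcal P^k$. There is a univariate polynomial $q_k$ of degree $k$ such that $q_k^2$ is a probability density on $[0,1]$ with mean $\xi_k$ and second moment $O(k^{-3})$.*
3. *There is $c>0$ such that $(y_n-h)^2-ck^{-2}\in\mathcal P^k$ for all $k\ge1$ and all polynomials $h(y_1,\dots,y_{n-1})$ with values in $[\frac14,\frac34]$ on $\mathbf Y$.*

## 3. Error bounds for convex semi-infinite systems

In this section $\mathbf Y$ is compact and semialgebraic. We first show that small sublevel sets of $\Psi$ contain no large ball outside $\mathbf K$. We then use this fact to remove one variable at a time.

### 3.1. Algebraic estimates

Let $\mathcal Z:=\{\psi\in\mathbb R[y]_d:\min_{\mathbf Y}\psi=0\}$. Denote by $\delta$ the least integer such that $\mathcal Z$ is covered by the zero sets of finitely many nonzero polynomials of degree at most $\delta$ on $\mathbb R[y]_d$. The next bounds come from discriminants and dual varieties (cf. [7, 15]) and are proved in the appendix.

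**Proposition 3.1.** *We have $\delta\le C_{\mathbf Y}d^{\dim\mathbf Y}$, where $C_{\mathbf Y}$ depends only on $\mathbf Y$. If $\mathbf Y$ is a polytope and $d\ge2$, then $\delta\le(n+1)(d-1)^n$.*

From now on, $\Delta$ is any integer with $\Delta\ge\max\{2,e\delta\}$. In this section the $\varphi_j$ may have degree up to $\Delta$.

**Lemma 3.1.** *There are nonzero $h_1,\dots,h_N\in\mathbb R[x]_\Delta$ such that, for every bounded set $\mathbf B$,*

$$
\min_i|h_i(x)|\le C\,\Psi(x)\qquad(x\in\mathbf B\setminus\mathbf K).
$$

*Proof.* Let $Z_i$ be the polynomials in the definition of $\delta$. The expression $Z_i(\tau-p(x,\cdot))$ may vanish identically, so we perturb it in the manner of Canny [4]. Choose $\psi_*\in\mathbb R[y]_d$ at which no leading form of a $Z_i$ vanishes. Then $Z_i(\tau-p(x,\cdot)+\eta\psi_*)$ is a nonzero polynomial in $(x,\tau,\eta)$. Factoring out the largest powers of $\eta$ and then of $\tau$, write

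$$
Z_i(\tau-p(x,\cdot)+\eta\psi_*)=\eta^{\alpha_i}G_i(x,\tau,\eta),\qquad G_i(x,\tau,0)=\tau^{\beta_i}H_i(x,\tau).
$$

The polynomial $h_i:=H_i(\cdot,0)$ is nonzero and has degree at most $e\delta$.

Fix $x$ and put $\tau_\eta=\max_{\mathbf Y}(p(x,\cdot)-\eta\psi_*)$. Then $\tau_\eta-p(x,\cdot)+\eta\psi_*\in\mathcal Z$. Hence, for some $i$, we have $G_i(x,\tau_\eta,\eta)=0$ along a sequence $\eta\downarrow0$. In the limit, $G_i(x,\Phi(x),0)=0$. If $\Phi(x)>0$, it follows that $H_i(x,\Phi(x))=0$. Since $H_i$ is locally Lipschitz, $|h_i(x)|\le C\Phi(x)$ for $x\in\mathbf B$.

To cover the points where $\Psi(x)=\varphi_j(x)>0$, add the nonzero $\varphi_j$ to the list. ∎

**Lemma 3.2.** *Let $h_1,\dots,h_N$ be nonzero polynomials of degree at most $D$. There is $c>0$ such that every closed ball of radius $t\le1$ contains a point where $\min_i|h_i|\ge ct^D$.*

*Proof.* The function $(q_1,\dots,q_N)\mapsto\max_{\|z\|\le1}\min_i|q_i(z)|$ is continuous and positive on the product of $N$ unit spheres of $\mathbb R[z]_D$. It therefore has a positive minimum. For any center $x$, the leading form of $h_i(x+tz)$ in $z$ shows that this polynomial has norm at least $ct^D$. Normalizing these polynomials gives the claim. ∎

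### 3.2. The error bound

A convex body with small inradius lies in a thin slab. For a family of sublevel sets, the direction of this slab could vary with the level. The next lemma uses Richardson extrapolation to find one direction for all levels.

**Lemma 3.3.** *Let $\Psi:\mathbb R^m\to\mathbb R$ be any convex semialgebraic function with $\Psi(0)\le0$, and let $\mathbf B$ be a closed ball about $0$. Suppose that*

$$
\mathbf K_\tau:=\{x\in\mathbf B:\Psi(x)\le\tau\}
$$

*has inradius $O(\tau^\alpha)$ as $\tau\downarrow0$, where $0<\alpha\le1$. Then there is a hyperplane $H\supseteq\{\Psi\le0\}$ such that the orthogonal projection $x'$ of any $x\in\mathbf B$ onto $H$ satisfies*

$$
\|x-x'\|+\Psi(x')_+\le C\,\Psi(x)_+^\alpha.
$$

*Proof.* Consider the seminorms $N_\tau(v)=\max_{x\in\mathbf K_\tau}|\langle v,x\rangle|$, which satisfy $N_\tau(v)\le C\|v\|$. By John's ellipsoid theorem, the least width of a convex body is at most $2m$ times its inradius. As $0\in\mathbf K_\tau$, there are unit vectors $v(\tau)$ with $N_\tau(v(\tau))\le C\tau^\alpha$.

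We may choose $v(\tau)$ semialgebraically. It then has a Puiseux expansion

$$
v(\tau)=v_0+\sum_{i=1}^Jv_i\tau^{i/b}+O(\tau^\alpha),\qquad\|v_0\|=1.
$$

Take a real polynomial $\sum_{j=0}^Ja_jz^j$ that equals $1$ at $z=1$ and vanishes at $2^{-i/b}$ for $1\le i\le J$. Then

$$
v_0=\sum_{j=0}^Ja_j\,v(2^{-j}\tau)+O(\tau^\alpha). \tag{3.1}
$$

Convexity gives $2^{-j}\mathbf K_\tau\subseteq\mathbf K_{2^{-j}\tau}$, so $N_\tau\le2^jN_{2^{-j}\tau}$. Applying $N_\tau$ to (3.1) yields $N_\tau(v_0)\le C\tau^\alpha$ for small $\tau$. After enlarging $C$, this holds for all $\tau>0$.

Let $H=v_0^\perp$. It contains $\{\Psi\le0\}\cap\mathbf B$, and hence all of $\{\Psi\le0\}$ by convexity. For $x\in\mathbf B$ we obtain $\|x-x'\|\le C\Psi(x)_+^\alpha$. The estimate for $\Psi(x')_+$ follows because $x'\in\mathbf B$ and $\Psi$ is bounded and Lipschitz on $\mathbf B$. ∎

**Theorem 3.1.** *Let $\mathbf Y$ be compact and semialgebraic. Suppose that the $\varphi_j$ and $p(\cdot,y)$, $y\in\mathbf Y$, are convex, that $\deg\varphi_j\le\Delta$, and that $\mathbf K\ne\emptyset$. Then the constraints have an error bound of order*

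$$
\Delta^{\min\{m,\ m-\dim\mathbf K+1\}}\le\Delta^m.
$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. After a translation, $0$ lies in the relative interior of $\mathbf K$. It suffices to work on a closed ball $\mathbf B$ about $0$.

Suppose first that $\mathbf K$ contains a ball $\mathbf B'$ about $0$, of radius $\varrho\le1$. Let $x\in\mathbf B$ with $t=\operatorname{dist}(x,\mathbf K)>0$, and put $\lambda=t/(2\|x\|+2\varrho)\le\frac12$. The ball $(1-\lambda)x+\lambda\mathbf B'$ lies within distance $t/2$ of $x$, so it misses $\mathbf K$. By convexity, $\Psi\le\Psi(x)$ on this ball. Its radius is at least $ct$. Lemmas 3.1 and 3.2 therefore give $t^\Delta\le C\Psi(x)$.

Now suppose that $\mathbf K$ has empty interior. For $\tau>0$, the set $\mathbf K_\tau$ is a convex body in which $\mathbf K_\tau\setminus\mathbf K$ is dense. By Lemma 3.1 and continuity, $\min_i|h_i|\le C\tau$ on $\mathbf K_\tau$. By Lemma 3.2, its inradius is $O(\tau^{1/\Delta})$.

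Apply Lemma 3.3 with $\alpha=1/\Delta$. The restriction of the system to $H$ has $m-1$ variables, the same degree bounds and the same feasible set. Let $L$ be its order from the induction hypothesis. Then

$$
\operatorname{dist}(x,\mathbf K)\le\|x-x'\|+C\Psi(x')_+^{1/L}\le C\Psi(x)_+^{1/(\Delta L)},
$$

which completes the induction. ∎

**Remark 3.1.** If $\mathbf Y$ is a point, then $\delta=1$. For $e\ge2$, Theorem 3.1 thus contains the order $e^m$ for finite systems from [6].

## 4. Convergence rate analysis

We now apply the error bound to the relaxations. The Hausdorff distance is denoted by $d_H$, and $e_0:=\max\{1,\deg f,\deg g\}$.

**Theorem 4.1.** *Assume **A1–2**, let $\mathbf Y$ be semialgebraic, and let $u_k$ be any extracted points.*

1. *The quantities $r^\star-r_k$, $\operatorname{dist}(u_k,\mathbf S)$ and $d_H(\Lambda_k,\mathbf K\cap\mathbf B_{\mathfrak R})$ are $O\big(\varepsilon_k^{1/\Delta^m}\big)$.*
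2. *If **A3** also holds, then $\operatorname{dist}(u_k,\mathbf S)=O\big(\varepsilon_k^{1/(e_0\Delta^{m-1})}\big)$.*

*Proof.* (1) We have $\mathbf K\cap\mathbf B_{\mathfrak R}\subseteq\Lambda_k$. The estimate for $d_H$ follows from Proposition 2.1 and from Theorem 3.1 with the additional constraint $\|x\|^2\le\mathfrak R^2$.

Next put $\Psi^\star=\max\{\Psi,F\}$. Then $\mathbf S=\{\Psi^\star\le0\}$, and $\Psi^\star(u_k)\le C\varepsilon_k$ by Proposition 2.1. So Theorem 3.1 bounds $\operatorname{dist}(u_k,\mathbf S)$. Since $F$ vanishes on $\mathbf S$,

$$
g^\star(r^\star-r_k)\le-F(u_k)\le C\operatorname{dist}(u_k,\mathbf S).
$$

(2) It suffices to prove an error bound of order $e_0\Delta^{m-1}$ for $\Psi^\star$. For this purpose, translate so that $0\in\mathbf S$, and work on a closed ball $\mathbf B$ about $0$.

Choose $\bar x$ with $\Psi(\bar x)=-\beta<0$. Let $x\in\mathbf B$ and $\Psi^\star(x)\le\tau$, where $\tau>0$. The point $(\beta x+\tau\bar x)/(\beta+\tau)$ lies in $\mathbf K$ and within distance $C\tau$ of $x$. If $F\equiv0$, then $\mathbf S=\mathbf K$ and we are done.

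Otherwise, $F\ge0$ on $\mathbf K$ gives $-C\tau\le F(x)\le\tau$. By Lemma 3.2, applied to $F$ alone, the set $\{x\in\mathbf B:\Psi^\star(x)\le\tau\}$ has inradius $O(\tau^{1/e_0})$. Apply Lemma 3.3 with $\alpha=1/e_0$, and then Theorem 3.1 on the resulting hyperplane. ∎

On the cube, Lemma 2.1(1) turns these estimates into the third column of the table in Section 1.

**Remark 4.1.** The first assertion of [8, Theorem 4.1] gives a bound linear in the measure-based error. It assumes strict feasibility only for the semi-infinite constraint and the ball, and this is not sufficient. Take $\mathbf Y=[0,1]$, $\mathfrak R=1$, $p=x_1^2-x_2-y$ and $\varphi_1=x_2$. The point $(0,\frac12)$ satisfies that assumption, and the measure-based error is $\xi_k$. However, $\mathbf K=\{0\}$ and $(\sqrt{\xi_k},0)\in\Lambda_k$. We have not used that theorem.

## 5. Worst-case examples

### 5.1. Optimality of the error bound

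For positive integers $a_1,\dots,a_\ell$, put $D=1+a_1\cdots a_\ell$ and

$$
V(v,t):=\sum_{j=1}^{\ell-1}(v_{j+1}-v_j^{a_j})^2+v_\ell^{2a_\ell}(v_1^2-t).
$$

The sum of squares is of the type used in [10]. The last term is affine in $t$, yet it makes the minimum over $v$ vanish to order $D$ in $t$.

**Lemma 5.1.** *At the point given by $v_1=\sqrt{t/2}$ and $v_{j+1}=v_j^{a_j}$, we have $V(v,t)=-(t/2)^D$. For $v$ in any fixed bounded set, there are $C_0>0$ and $t_0\in(0,1]$ such that $V(v,t)\ge-C_0t^D$ whenever $0\le t\le t_0$.*

*Proof.* The first claim is a substitution. For the second, we may assume $v_1^2<t$, since otherwise $V\ge0$. Write the sum of squares as $\omega^2$ with $\omega\ge0$. Powers are Lipschitz on bounded sets, so induction on $j$ gives $|v_\ell-v_1^{a_1\cdots a_{\ell-1}}|\le C\omega$. Hence $v_\ell^{2a_\ell}\le C_0(t^{D-1}+\omega^2)$, and

$$
V\ge(1-C_0t)\omega^2-C_0t^D.
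$$

Take $t_0=\min\{1,1/C_0\}$. ∎

Now assume

$$
\ell\ge2,\qquad d\ge4m+2,\qquad e=1\text{ or }e\text{ even}. \tag{5.1}
$$

Let $\rho=\lfloor(d-2)/(4m)\rfloor$. Take $a_{\ell-1}=\rho$, and $a_j=m\rho$ for all other $j$. Since $8m\rho\ge d-1$,

$$
\Gamma:=eD=e\Big(1+\frac{(m\rho)^\ell}{m}\Big)\ge\frac em\Big(\frac{d-1}8\Big)^\ell. \tag{5.2}
$$

Suppose that the projection of $\mathbf Y$ to the first $\ell$ coordinates contains $[0,1]^\ell$. We encode $\mu\le m$ inequalities of the form $x_{i+1}\ge c\,x_i^\Gamma$ in a single constraint. All of them use the same index variables, and this is what makes $m$ and $\ell$ multiply.

Let $\kappa\ge0$ be a parameter. For $1\le i\le\mu$, put $c_i=1+i/m$ and

$$
\gamma_i=4y_\ell-c_i-y_{\ell-1}^\rho,\qquad
\psi_i=\gamma_i^2+V\big((y_1,\dots,y_{\ell-1},4y_\ell-c_i),\,x_i^e\big)+x_{i+1}.
$$

Also put $\gamma_0=y_\ell$ and $\psi_0=x_{\mu+1}+\kappa(1+x_1)y_\ell$. Choose $C_0,t_0$ from Lemma 5.1 for a bounded set containing all the vectors $v$ that occur for $y\in\mathbf Y$. The constraints are

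$$
0\le x_i\le t_0\quad(1\le i\le\mu),\qquad p:=-\sum_{i=0}^\mu w_i\psi_i\le0,\qquad w_i:=\prod_{\substack{0\le j\le\mu\\ j\ne i}}\gamma_j^2. \tag{5.3}
$$

We have $\deg_yp\le2\mu\rho+2m\rho+2\le d$. In $x$, the polynomial $p$ is an affine function plus a nonnegative combination of the $x_i^e$. It is therefore sos-convex.

We need two estimates. First, let $x$ satisfy the bounds in (5.3), and let $1\le i\le\mu$. The point in Lemma 5.1 with $t=x_i^e$ corresponds to some $y\in\mathbf Y$ with $\gamma_i(y)=0$ and $y_\ell\in[\frac14,\frac34]$. There $w_j=0$ for $j\ne i$, while $w_i\ge c>0$. Consequently,

$$
2^{-D}x_i^\Gamma\le x_{i+1}+C\,\Phi(x)_+. \tag{5.4}
$$

Second, for small $t>0$ define $\hat x(t)\in\mathbb R^\mu$ by $\hat x_1=t$ and $\hat x_{i+1}=C_0\hat x_i^\Gamma$. Then $C_0\hat x_\mu^\Gamma=C_1t^{\Gamma^\mu}$ for a constant $C_1>0$. At $x=(\hat x(t),x_{\mu+1})$, Lemma 5.1 gives, on $\mathbf Y$,

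$$
\psi_i\ge\gamma_i^2\quad(1\le i<\mu),\qquad \psi_\mu\ge\gamma_\mu^2+x_{\mu+1}-C_1t^{\Gamma^\mu}. \tag{5.5}
$$

We obtain two problems in $\mathbb R^m$, both with $g=1$.

**Problem I.** Take $\mu=m$, $\kappa=0$ and $x_{m+1}:=0$. Minimize $-x_1$ subject to (5.3).

**Problem II.** Take $m\ge2$, $\mu=m-1$, $\mathbf Y=[0,1]^\ell$ and $\kappa>0$. Minimize $x_m$ subject to (5.3).

The origin is feasible in both problems. By (5.4), Problem I has $\mathbf K=\{0\}$ and Problem II has $\mathbf S=\{0\}$.

**Theorem 5.1.** *Let $\mathbf Y$ be compact and semialgebraic of dimension $\ell$, and assume (5.1). There is a feasible system in $\mathbb R^m$, with affine $\varphi_j$ and with $p$ sos-convex in $x$ and of degrees at most $e$ and $d$, that has no error bound of order less than $\Gamma^m$.*

*Proof.* Some coordinate projection of $\mathbf Y$ to $\mathbb R^\ell$ has an interior point. After an invertible affine change of $y$, the construction above applies. Take the constraints of Problem I. We have $\operatorname{dist}(\hat x(t),\mathbf K)\ge t$, whereas (5.5) gives $\Psi(\hat x(t))\le Ct^{\Gamma^m}$. Let $t\downarrow0$. ∎

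**Corollary 5.1.** *Fix $m\ge1$ and a compact semialgebraic set $\mathbf Y$ of dimension $\ell\ge2$. Let $L(e,d)$ be the infimum of the orders valid for all feasible convex systems of degrees at most $e$ and $d$. For $e\ge1$ and $d\ge4m+2$,*

$$
L(e,d)\asymp(e\,d^\ell)^m,
$$

*with constants depending only on $\mathbf Y$ and $m$.*

*Proof.* Combine Proposition 3.1, Theorems 3.1 and 5.1, and (5.2). For odd $e\ge3$, use the example of degree $e-1$. ∎

**Remark 5.1.** The product of the dimensions also appears in bounded degree. Let $n>m$ and write $y=(v,\lambda)\in[0,1]^{n-m}\times[0,1]^m$. Use $V$ with exponents $(2,\dots,2,1)$ and set

$$
p=-\sum_{i=1}^m\lambda_i\big(V(v,x_i)+x_{i+1}\big),\qquad x_{m+1}:=0,\qquad 0\le x_i\le t_0.
$$

This constraint is affine in $x$ and has degree five in $y$. Taking $\lambda$ to be a unit vector gives (5.4) with $\Gamma=D=1+2^{n-m-1}$. Lemma 5.1 gives $\Psi(\hat x(t))\le Ct^{D^m}$. So no order below $(1+2^{n-m-1})^m$ is valid. For constraints affine in $x$ and quadratic in $y$, Theorem 3.1 gives the order $(n+1)^m$ on the cube.

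### 5.2. Slow convergence of the relaxations

In Problem II, the inequality $\psi_0\ge0$ says only that $x_m\ge0$. Its relaxation allows $x_m$ to fall to about $-\kappa(1+x_1)\xi_k$. The relaxed problem therefore favors large values of $x_1$, which drives all its minimizers away from the solution.

**Theorem 5.2.** *Let $\mathbf Y=[0,1]^n$ with Lebesgue measure, and assume (5.1) with $\ell=n$. The following hold as $k\to\infty$, for every choice of extracted points $u_k$.*

1. *Problem I satisfies **A1–2**, and*
$$
r^\star-r_k\asymp\operatorname{dist}(u_k,\mathbf S)\asymp d_H(\Lambda_k,\mathbf K)\asymp k^{-2/\Gamma^m}.
$$
2. *For $m\ge2$ and sufficiently small fixed $\kappa>0$, Problem II satisfies **A1–3**, and*
$$
r^\star-r_k\asymp k^{-2},\qquad \operatorname{dist}(u_k,\mathbf S)\asymp k^{-2/\Gamma^{m-1}}.
$$

*Proof.* On $\Lambda_k$ we have $\Phi\le Ck^{-2}$. Applying (5.4) for $i=\mu,\mu-1,\dots,1$ gives

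$$
0\le x_1,\dots,x_\mu\le Ck^{-2/\Gamma^\mu}\qquad(x\in\Lambda_k,\ x_{\mu+1}\le0). \tag{5.6}
$$

Each $w_i$ is the square of a polynomial of degree at most $d$. Hence

$$
\psi_0,\dots,\psi_\mu\in\mathcal P^{k+d}\quad\Longrightarrow\quad-p(x,\cdot)\in\mathcal P^k. \tag{5.7}
$$

By Lemma 2.1(3), there is $c_0>0$ with $\gamma_i^2-2c_0k^{-2}\in\mathcal P^{k+d}$ for $1\le i\le\mu$ and $k\ge1$. Define $t_k\asymp k^{-2/\Gamma^\mu}$ by $C_1t_k^{\Gamma^\mu}=c_0k^{-2}$. By (5.5), for large $k$,

$$
\psi_1,\dots,\psi_\mu\in\mathcal P^{k+d}\quad\text{at }(\hat x(t_k),x_{\mu+1}),\text{ provided }x_{\mu+1}\ge-c_0k^{-2}. \tag{5.8}
$$

(1) Here $\psi_0=0$, so $\hat x(t_k)\in\Lambda_k$ for large $k$. By Proposition 2.1(3), every extracted point satisfies $r^\star-r_k=u_{k,1}\ge t_k$. Together with (5.6), this proves all three estimates.

(2) Take $x_1>0$ small and $x_{i+1}=2C_0x_i^\Gamma$ for $i<m$. Then every $\psi_i$ is positive on $\mathbf Y$. The zero sets of the $\gamma_i$ in $\mathbf Y$ are pairwise disjoint, so $\sum_iw_i>0$. This proves **A3**, with Slater points arbitrarily close to $0$.

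By (2.1), we can fix $\kappa>0$ with $2\kappa\xi_{k+d}\le c_0k^{-2}$ for all $k\ge1$. Put

$$
z_k=-\kappa(1+t_k)\xi_{k+d}.
$$

At $(\hat x(t_k),z_k)$ we have $\psi_0=\kappa(1+t_k)(y_n-\xi_{k+d})\in\mathcal P^{k+d}$. By (5.7) and (5.8), this point lies in $\Lambda_k$ for large $k$. Every extracted point $u=u_k$ therefore satisfies

$$
u_m=r_k\le z_k<0. \tag{5.9}
$$

On the face $y_n=0$ we have $p(u,y)=-w_0u_m$ and $w_0\ge c$. Thus $|u_m|\le Ck^{-2}$, which proves $r^\star-r_k\asymp k^{-2}$. The upper bound for $\|u\|$ now follows from (5.6).

For the lower bound, write $y=(y',y_n)$. All $w_i$ with $i\ge1$ are divisible by $y_n^2$. So, uniformly on $\mathbf Y$,

$$
-p(u,y)=w_0(y',0)\big(u_m+\kappa(1+u_1)y_n\big)+O(k^{-2}y_n+y_n^2).
$$

Integrate against the density $q_k(y_n)^2$ of Lemma 2.1(2). The integral of the left side is nonnegative, and $\int w_0(y',0)\,dy'>0$. Hence

$$
u_m+\kappa(1+u_1)\xi_k\ge-Ck^{-3}.
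$$

Combining this with (5.9) gives $(1+u_1)\xi_k\ge(1+t_k)\xi_{k+d}-Ck^{-3}$. By (2.1), $u_1\ge t_k-C/k$. Finally, $m,n\ge2$ implies $\Gamma\ge3$, so $1/k=o(t_k)$. Thus $u_1\ge t_k/2$ for large $k$. ∎

For example, $m=n=3$, $e=1$ and $d=14$ give $\Gamma=10$. Problem II is then a strictly feasible linear semi-infinite program with a unique solution. Its values converge like $k^{-2}$ and its extracted points like $k^{-1/50}$.

**Remark 5.2.** For Putinar's hierarchy in polynomial optimization, a rate $O(k^{-2}\log^4k)$ has been announced for every Archimedean description, however degenerate [1]. Theorem 5.2(1) shows that the method of [8] has no such instance-independent power rate under **A1–2**. We have not determined the best constant in its exponents: on the cube, our bounds for $\Gamma$ and $\Delta$ differ by a factor of up to $8^n(n+1)m$.

### 5.3. Divergence of the extracted points

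Theorem 4.1 bounds the distance from $u_k$ to the set $\mathbf S$. We now show that this cannot be improved to convergence to a point. In particular, the subsequences in [8, Theorem 3.1(iii)] are necessary.

Let $\mathbf Y$ be the unit circle, with $y=(\cos\theta,\sin\theta)$ and $d\nu=d\theta/2\pi$, and let $\mathfrak R=1$. Put

$$
A=2-2\cos3\theta,\qquad B=A^2\big(\tfrac12+2\cos\theta\big).
$$

**Proposition 5.1.** *For sufficiently small $\eta>0$, the problem*

$$
\min\ x_2\quad\text{s.t.}\quad0\le x_1\le\eta,\qquad x_2+A+x_1B\ge0\ \text{ on }\mathbf Y
$$

*satisfies **A1–3** and has $\mathbf S=[0,\eta]\times\{0\}$. For large $k\equiv0,1\pmod3$, the extracted point is unique. Its first coordinate is $\eta$ if $k\equiv0$, and $0$ if $k\equiv1$.*

*Proof.* We have $0\le A\le4$ and $|B|\le\frac52A^2\le10A$. For $\eta\le\frac1{20}$, the feasible set is therefore $[0,\eta]\times[0,\infty)$. This gives the first assertions.

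Let $z=e^{i\theta}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Let $\lambda_k(t)$ be the minimum of $\int(A+tB)|q|^2d\nu$ over unit vectors $q$ in the complex span of $1,z,\dots,z^{2k}$. This function is concave, and the relaxed constraint is $x_2\ge-\lambda_k(x_1)$. On $[0,\eta]$ we have $0\le\lambda_k(t)\le2\lambda_k(0)\to0$. So for large $k$ the ball constraint is inactive at the optimum, and the relaxation maximizes $\lambda_k$ on $[0,\eta]$.

The form $\int A|q|^2d\nu$ splits into three blocks according to the exponent of $z$ modulo $3$. A block of size $M$ is tridiagonal with entries $-1,2,-1$. Its eigenvalues are $2-2\cos\frac{j\pi}{M+1}$, $1\le j\le M$. Its lowest unit eigenvector $q$ has coefficients proportional to $\sin\frac{j\pi}{M+1}$, so the two end coefficients have order $M^{-3/2}$. The product $Aq$ equals the eigenvalue times $q$, plus two monomials outside the block whose coefficients have that order. Thus $\|Aq\|^2\asymp k^{-3}$.

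Let $q_0$ be this eigenvector for the residue class $0$, and put $\beta=\|Aq_0\|^2$. Note that $A^2|q_0|^2$ contains only frequencies divisible by $3$.

If $k\equiv1$, the blocks have equal size. Then $q=(1-z)q_0$ is also a lowest eigenvector, and

$$
\int B|q|^2d\nu=\int A^2|q_0|^2(-1+3\cos\theta-2\cos2\theta)\,d\nu=-\beta.
$$

Hence $\lambda_k(t)<\lambda_k(0)$ for all $t>0$.

If $k\equiv0$, the block of $q_0$ is larger by one than the other two. Write a unit vector as $q=\alpha q_0+q_1+q_2$. Here $q_1$ lies in the span of the lowest eigenvectors of the two smaller blocks, and $q_2$ in the span of the remaining eigenvectors. Put $E=\int A|q|^2d\nu-\lambda_k(0)$. For large $k$, the remaining eigenvalues are at least $2\lambda_k(0)$, and the eigenvalue formula gives

$$
E\ge ck^{-3}\|q_1\|^2+\tfrac12\int A|q_2|^2d\nu.
$$

It follows that $\|A(q_1+q_2)\|^2\le CE$ and $\beta(1-|\alpha|^2)\le CE$. Since $\int B|q_0|^2d\nu=\beta/2$, the Cauchy–Schwarz inequality yields

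$$
\int B|q|^2d\nu\ge\frac\beta2-C\sqrt{\beta E}-CE\ge\frac\beta3-C'E,
$$

with an absolute constant $C'$. If $2\eta C'\le1$, then

$$
\lambda_k(2\eta)\ge\lambda_k(0)+\tfrac23\eta\beta>\lambda_k(0)+\tfrac12\eta\beta\ge\lambda_k(\eta).
$$

By concavity, $\lambda_k$ is strictly increasing on $[0,\eta]$. ∎

## Appendix A

*Proof of Lemma 2.1.* Let $L_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, with $L_j(1)=1$. The Gauss rule at its zeros has positive weights and is exact up to degree $2j-1$.

(1) Let $j=\lfloor k/n\rfloor$ and $t_*\in[0,1]$. Let $\zeta,\zeta'$ be two zeros of $L_{j+2}$ nearest to $t_*$. They lie within $O(1/k)$ of $t_*$, and within $O(k^{-2})$ if $t_*\in\{0,1\}$ [18, §6.21]. Normalize the square of $L_{j+2}(t)/((t-\zeta)(t-\zeta'))$ to a probability density. By the Gauss rule, its first two moments are those of a probability measure on $\{\zeta,\zeta'\}$.

Now let $\psi\in\mathcal P^k\cap\mathbb R[y]_d$ with $\|\psi\|\le1$, and let $y^*$ minimize $\psi$ on $\mathbf Y$. Then

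$$
\psi(y)\le\psi(y^*)+\nabla\psi(y^*)\cdot(y-y^*)+C\|y-y^*\|^2,
$$

and $\partial_i\psi(y^*)=0$ unless $y_i^*\in\{0,1\}$. Integrating against the product of the densities for $t_*=y_i^*$ gives $0\le\psi(y^*)+Ck^{-2}$.

(2) The Gauss rule with $k+1$ nodes, applied in the variable $y_n$, gives $y_n-\xi_k\in\mathcal P^k$. Put $q=L_{k+1}(t)/(t-\xi_k)$. The Gauss weight at $\xi_k$ is $\big(\xi_k(1-\xi_k)L_{k+1}'(\xi_k)^2\big)^{-1}$ [18, §15.3]. Together with orthogonality, this gives

$$
\int_0^1q^2=\frac1{\xi_k(1-\xi_k)},\qquad\int_0^1(t-\xi_k)q^2=0,\qquad\int_0^1(t-\xi_k)^2q^2=\frac1{2k+3}.
$$

The normalized density has mean $\xi_k$ and second moment $\xi_k^2+\xi_k(1-\xi_k)/(2k+3)=O(k^{-3})$.

(3) The orthonormal Legendre polynomials are uniformly bounded on $[\frac18,\frac78]$ [18, Theorem 7.3.3]. So $q(t)^2\le Ck\int_0^1q^2$ on this interval whenever $\deg q\le k$. For a small $c'>0$ and any $h\in[\frac14,\frac34]$, the interval $|t-h|\le c'/k$ thus carries at most half of $\int_0^1q^2$. Hence

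$$
\int_0^1(t-h)^2q^2\ge\frac{c'^2}{2k^2}\int_0^1q^2.
$$

Apply this in the variable $y_n$ and integrate over the other variables. ∎

*Proof of Proposition 3.1.* Let $\mathbf Y$ be a polytope and $d\ge2$. Every $\psi\in\mathcal Z$ has a zero in the relative interior of a face, say of dimension $j$. This zero is a singular point of the restriction of $\psi$ to the affine hull of the face. The degree-$d$ discriminant of the restriction therefore vanishes. It is a nonzero polynomial in $\psi$ of degree $(j+1)(d-1)^j$ [7, Chapter 13]. For $j=0$, it is the value at the vertex.

For general $\mathbf Y$, induction on the dimension covers $\mathbf Y$ by finitely many subsets, each open in the real regular locus of an irreducible variety $X\subseteq\mathbb C^n$. Here $X$ is defined over $\mathbb R$ and has dimension $j\le\dim\mathbf Y$. If $\psi\in\mathcal Z$ vanishes at a point $y$ of such a subset, then

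$$
\psi(y)=0,\qquad d\psi|_{T_yX}=0. \tag{A.1}
$$

These are $j+1$ independent linear conditions on $\psi$. With $M=\dim\mathbb R[y]_d$, the complex pairs $(y,\psi)$ with $y\in X_{\rm reg}$ that satisfy (A.1) form an irreducible variety of dimension $M-1$. Let $W$ be the Zariski closure of its projection to the second factor.

The set $\mathcal Z$ is semialgebraically homeomorphic to $\mathbb R^{M-1}$. The varieties $W$ of codimension at least two are therefore nowhere dense in it. So $\mathcal Z$ is covered by those $W$ that are hypersurfaces, and it remains to bound their degrees.

A generic line $\chi_0-t\chi_1$ meets such a $W$ in $\deg W$ points. By a dimension count, each of these satisfies (A.1) at some $y$ with $\chi_1(y)\ne0$. The corresponding $t$ is thus a critical value of $\chi_0/\chi_1$ on $X_{\rm reg}\setminus\{\chi_1=0\}$. The critical set is cut out there by Jacobian minors of degree at most $2d+C_X$. By the Bézout inequality [9, Proposition 2.3], it has at most $\deg X\,(2d+C_X)^j$ irreducible components. The function $\chi_0/\chi_1$ is constant on each of them. Hence $\deg W\le C_{\mathbf Y}d^{\dim\mathbf Y}$. ∎
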